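# The Value of Combining Prizes to Incentivize a Target Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Elkind, Ghosh and Goldberg (2022) found the rank-order contests that maximize the output of a target group when all prizes are general and when all prizes are group-specific. They left open the design of contests with both kinds of prizes. We determine how much such contests can gain over the better of their two designs. If both groups have the same ability distribution and the target group has population share $\mu$, the largest gain is a factor of $\sqrt{2/\mu}\pm O(1)$. Two prizes attain this factor, and no contest that observes only identities, group labels and the ranking exceeds it in any equilibrium. With different distributions the gain is unbounded. With uniform abilities and symmetric equilibria, the largest gain from combining prizes is exactly $3$. In that case a single prize whose size depends on the winner's group can beat every combination by a factor of order $1/\sqrt\mu$.

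## 1 Introduction

An organizer who wants more output from one part of a population can offer prizes to everyone, reserve prizes for that part, or do both. General prizes expose a small target group to plenty of competition, but most of the money goes to other agents. Group-specific prizes keep the money in the group, but a member who expects no rivals has little reason to work.

Elkind, Ghosh and Goldberg [2022] introduced an incomplete-information model of this choice. They found the optimal contest of each pure kind and showed that neither kind is always better. They named the optimal design with both kinds as an important open problem. The obstacle is that their description of the equilibrium involves a differential equation with no closed-form solution.

In this paper, we ask how much any solution to that problem could improve on the pure designs. We also ask how much is lost by requiring a reward to be the sum of a general and a group-specific prize. Our bounds come directly from the incentive constraints and do not require solving the differential equation.

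### 1.1 Our Contribution

Call a contest *additive* if it has a sequence of general prizes and a sequence of group-specific prizes. Call it *ordinal* if its prizes depend only on identities, group labels and the ranking. We compare three levels of target-group output:

- $\mathrm{PURE}$, for the better pure design;
- $\mathrm{MIX}$, for the best additive contest in a symmetric equilibrium;
- $\mathrm{ORD}$, for the best ordinal contest in any equilibrium.

For *arbitrary distributions*, $\mathrm{MIX}$ is at most twice the geometric mean of the outputs of two winner-take-all contests, one restricted to the target group and one open to all. The constant $2$ is tight, and $\mathrm{ORD}$ obeys the same bound with a larger constant. The ratio $\mathrm{MIX}/\mathrm{PURE}$ is unbounded even with two agents (Theorem 3).

For *identical distributions*, the worst cases of $\mathrm{MIX}/\mathrm{PURE}$ and $\mathrm{ORD}/\mathrm{PURE}$ both equal $\sqrt{2/\mu}$ up to an additive constant (Theorem 4). This is our main result.

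For *uniform distributions*, the example that Elkind et al. use to compare their designs, the supremum of $\mathrm{MIX}/\mathrm{PURE}$ is exactly $3$ (Theorem 5). Here additivity is costly. With $n$ agents, consider one prize that is halved if the winner is outside the target group. This contest has an equilibrium that obtains a $1-\frac{2}{n(n+1)}$ fraction of the optimum over all contests. Its output can exceed $\mathrm{MIX}$ by a factor of order $1/\sqrt\mu$, the largest order possible (Theorem 6).

### 1.2 Related Work

Moldovanu and Sela [2001] show that, with linear costs, a single prize maximizes total output among rank-order contests. Recent work treats non-convex objectives [Golrezaei et al., 2026] and pre-selection [Liu et al., 2026], again with one prize sequence. The closest work to ours is that of Elkind et al. [2022]. We know of no published bounds on the gain from combining prizes in their model.

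Dahm and Esteve-González [2018] and Dahm [2018] show that an extra prize for disadvantaged contestants can raise *total* effort under complete information. Complete-information all-pay auctions are known to be very sensitive to small advantages [Baye et al., 1996]. Our Lemma 3 exploits a Bayesian version of this effect.

Identity-dependent prizes appear in Gürtler and Kräkel [2010]. Theorem 6 uses them to imitate the reserve price of Myerson [1981]. The idea that a rival can replace a reserve price is due to Bulow and Klemperer [1996] and Dhangwatnotai et al. [2015]. The function $k$ in the proof of Theorem 5 comes from Amann and Leininger [1996] and is also used by Elkind et al. Our existence proof follows the discretization method of Athey [2001].

## 2 Model and Preliminaries

There are $n\ge2$ agents. Independently, each is a target agent with probability $\mu\in(0,1)$. She then draws an ability from $F$ if she is a target agent and from $G$ otherwise. Both distributions have densities and full support $[0,1]$, and we write $H=\mu F+(1-\mu)G$. An agent knows only her own group and ability. If she has ability $v$, produces output $x\ge0$ and receives prize $y$, her utility is $vy-x$. Prizes are non-negative and sum to at most $1$.

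An *additive contest* has general prizes $w_1\ge\dots\ge w_n\ge0$ and group-specific prizes $\omega_1\ge\dots\ge\omega_n\ge0$, with $\sum_j(w_j+\omega_j)\le1$. The agent ranked $j$-th overall receives $w_j$. The agent ranked $j$-th among the target agents also receives $\omega_j$. Ties are broken uniformly.

An *ordinal contest* is any rule, possibly randomized, that maps the vector of group labels and the weak order of the outputs to a prize vector. It need not be anonymous or monotone. Every additive contest is ordinal.

### 2.1 Mathematical Preliminaries

Let $V_j$ be the $j$-th highest ability. Let $T_j$ be the $j$-th highest ability of a target agent, or $0$ if there is no such agent. Let $K(t)$ and $K_T(t)$ count all agents and target agents with ability above $t$, and let $s(t)$ and $s_T(t)$ be their means. Given $K(t)=\ell$, the count $K_T(t)$ is binomial with parameters $\ell$ and
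$$\sigma(t)=\frac{\mu(1-F(t))}{1-H(t)}.$$
Define
$$\mathrm{TOT}=\mathbb E[V_2]=\int_0^1\mathbb P[K(t)\ge2]\,dt,\qquad \mathrm{GRP}=\mathbb E[T_2]=\int_0^1\mathbb P[K_T(t)\ge2]\,dt,$$
$$B=\mathbb E[\min(T_1,V_2)]=\int_0^1\mathbb P[K_T(t)\ge1,\ K(t)\ge2]\,dt.$$

For $q\le1/n$ we have $\binom n2q^2(1-q)^{n-2}\ge(nq)^2/(2e)$. By monotonicity, $\mathbb P[\mathrm{Bin}(n,q)\ge2]\ge\min(1,nq)^2/(2e)$ for all $q$. Hence
$$\int_0^1\min(1,s)^2\,dt\le2e\,\mathrm{TOT},\qquad\int_0^1\min(1,s_T)^2\,dt\le2e\,\mathrm{GRP}.\tag{1}$$

### 2.2 Equilibrium and Objective Function

The objective $R$ is the expected total output of the target agents. In a *symmetric equilibrium*, an agent of ability $v$ produces $\alpha(v)$ if she is a target agent and $\beta(v)$ otherwise, and each of these outputs is a best response. We assume nothing further about $\alpha$ and $\beta$.

Let $\mathrm{MIX}$ be the supremum of $R$ over additive contests and their symmetric equilibria. Let $\mathrm{ORD}$ be the supremum over ordinal contests and all their Bayes–Nash equilibria, including mixed and asymmetric ones.

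By Theorems 2–5 of Elkind et al. [2022], the optimal value of $R$ with only group-specific prizes is $\mathrm{GRP}$. With only general prizes it is
$$\mathrm{GEN}=\max_{1\le j<n}\mathbb E[V_{j+1}\,\sigma(V_{j+1})].$$
We put $\mathrm{PURE}=\max(\mathrm{GEN},\mathrm{GRP})$. The quantity $\mathrm{TOT}$ is the output of all agents together when $w_1=1$. If $F=G$, then $\sigma\equiv\mu$ and $\mathrm{GEN}=\mu\,\mathrm{TOT}$.

## 3 Equilibrium Analysis

In this section, we bound equilibrium output, first for additive contests and then for all ordinal contests.

### 3.1 Additive Contests

Fix a symmetric equilibrium. Let $W(x)$ be the expected general prize at output $x$, and let $\Omega(x)$ be the expected group-specific prize of a target agent at output $x$. Both are non-decreasing. Put $Y(v)=(W+\Omega)(\alpha(v))$. By the envelope theorem, the utilities of target and non-target agents are
$$U_T(v)=vY(v)-\alpha(v)=\int_0^vY(t)\,dt,\qquad U_N(v)=\int_0^vW(\beta(t))\,dt.\tag{2}$$

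**Lemma 1.** *Every symmetric equilibrium of an additive contest has the following properties.*

*(a) If $u>v$, then $\alpha(u)\ge\alpha(v)$, $\alpha(u)\ge\beta(v)$ and $\beta(u)\ge\beta(v)$.*

*(b) A target agent of ability $u>0$ receives $w_1+\omega_1$ almost surely on the event that all other abilities are below $u$.*

*(c) If $w_1>w_n$, then $\alpha$ and $\beta$ are strictly increasing, so outputs have no atoms. If $\omega_1>\omega_n$, then $\alpha$ is strictly increasing.*

*Proof.* (a) Suppose that ability $u$ chooses $x$ and ability $v$ chooses $x'>x$. Then $x'-x\le v\Delta$, where $\Delta>0$ is the second agent's gain in expected prize from $x$ to $x'$. In each of the three cases the first agent's gain is at least $\Delta$. Since $u>v$, she strictly prefers $x'$, a contradiction.

(b) By (a), no other output exceeds $\alpha(u)$ on this event. An arbitrarily small increase in output secures $w_1+\omega_1$ on the event and never lowers her prize. If (b) failed, such an increase would be profitable.

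(c) If an interval of abilities in one group chose the same output, all $n$ agents would belong to that group and tie with positive probability. A small increase would again be profitable. ∎

**Lemma 2.** *Every additive contest with $w_1>w_n$ has a symmetric equilibrium.*

The proof is in the appendix. Now suppose that $w_1>0$ is the only general prize. By Lemma 1, a non-target agent almost surely loses to every abler agent, so
$$U_N(1)\le w_1\int_0^1H(v)^{n-1}\,dv.\tag{3}$$

**Theorem 1.** *In every instance, $\mathrm{MIX}\le B$.*

*Proof.* Let $y_i(v)$ be the random prize of target agent $i$ when her ability is $v$. Let $M_i$ be the highest ability among her opponents. For $0<t<v$, Lemma 1(b) gives $y_i(t)\ge y_i(v)$ almost surely on $\{M_i<t\}$. Thus
$$Y(v)-Y(t)\le\mathbb E[y_i(v)\mathbf 1\{M_i\ge t\}].$$
By (2),
$$\alpha(v)=\int_0^v(Y(v)-Y(t))\,dt\le\mathbb E[y_i(v)\min(v,M_i)].$$
Every target agent has $\min(v_i,M_i)\le\min(T_1,V_2)$, and the prizes sum to at most $1$. Summing over the target agents gives $R\le B$. ∎

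The next lemma gives a converse when abilities cluster near $0$ and $1$. A very small group-specific prize then makes the able target agents outrank everyone else, while the other agents still supply competition.

**Lemma 3.** *Let $t\in[\frac12,1)$ and $\varepsilon\in(0,1)$. In every symmetric equilibrium of the contest with $w_1=1-\varepsilon$ and $\omega_1=\varepsilon$,*
$$R\ge\mathbb P[K_T(t)\ge1,\ K(t)\ge2]-C\Big(\varepsilon+\frac{1-t}{\varepsilon}\Big),$$
*where $C$ depends only on $n$ and $\mu$.*

*Proof.* Call an agent *high* if she is a target agent with ability above $t$. Let $z$ be the probability that a given agent is high and produces at most $\beta(1)$.

Suppose that $z>0$. Then $\alpha(t)<\beta(1)$. Write $\Delta$ for increments between these two outputs. The incentive constraints of target ability $t$ and non-target ability $1$ give
$$t(\Delta W+\Delta\Omega)\le\beta(1)-\alpha(t)\le\Delta W.$$
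Hence $\Delta\Omega\le2(1-t)$. With $a=1-\mu+\mu F(t)$ we also have
$$\Delta\Omega=\varepsilon\big((a+z)^{n-1}-a^{n-1}\big)\ge\varepsilon z(1-\mu)^{n-2}.$$
So in all cases $z=O((1-t)/\varepsilon)$.

Outside an event of probability at most $nz$, a high agent wins both prizes whenever one exists. By (3), the expected utility of a high agent is at most
$$U_T(1)\le U_N(1)+\varepsilon\le H(t)^{n-1}+(1-t)+\varepsilon.$$
Output equals ability times prize minus utility, so
$$R\ge t\big(\mathbb P[K_T(t)\ge1]-nz\big)-s_T(t)\big(H(t)^{n-1}+1-t+\varepsilon\big).$$
Finally, $s_T(t)H(t)^{n-1}=\mathbb P[K_T(t)=K(t)=1]$. ∎

### 3.2 Ordinal Contests

Lemma 1 fails for general ordinal contests. What remains is that an agent can change her prize only by reaching or passing another agent's output. Let $\tau\in(0,1)$ satisfy $s(\tau)=1$.

**Theorem 2.** *In every equilibrium of every ordinal contest, a best response of an agent with ability $u\ge\tau$ is at most $2\tau+\int_\tau^us(t)\,dt$. Consequently,*
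$$\mathrm{ORD}\le\int_0^\tau\mathbb P[K_T(t)\ge1]\,dt+2\tau s_T(\tau)+\int_\tau^1s_T(t)s(t)\,dt.\tag{4}$$

*Proof.* Let $N(x,x']$ be the expected number of agents whose output lies in $(x,x']$. Suppose that $b$ is a best response at ability $v$. Comparing with output $0$ gives $b\le v$.

Take $0\le x<x''<b$. Lowering the output from $b$ to $x''$ leaves the weak order unchanged unless another output lies in $[x'',b]$. So the expected prize falls by at most $N(x,b]$. Letting $x''\downarrow x$, we get
$$b-x\le v\,N(x,b]\qquad\text{for all }0\le x<b.\tag{5}$$

Let $X$ be a best response at ability $u$. We may assume that $X>\tau$. For $t\in[0,u]$ define
$$\Phi(t)=\max_{x\in[\tau,X]}\big(X-x-t\,N(x,X]\big).$$
The maximand is upper semicontinuous in $x$, so it has a largest maximizer $x_t$. Clearly $\Phi(0)=X-\tau$, and (5) gives $\Phi(u)=0$. The function $\Phi$ is a maximum of affine functions with slopes in $[-n,0]$. It is therefore Lipschitz, and $\Phi'(t)=-N(x_t,X]$ almost everywhere.

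Suppose that $b\in(x_t,X]$ is a best response at ability $v$. If $v\le t$, then (5) shows that $b$ is also a maximizer, contrary to the choice of $x_t$. Hence $v>t$. Also $v\ge b>\tau$. Since agents best-respond almost surely, $N(x_t,X]\le s(\max(t,\tau))$. Integrating gives
$$X-\tau=\int_0^uN(x_t,X]\,dt\le\tau+\int_\tau^us(t)\,dt.$$

Summing this bound over the target agents with ability above $\tau$ gives the last two terms of (4). The other target agents have non-negative expected utility and share a budget of at most $1$. Their expected output is therefore at most $\mathbb E[\min(T_1,\tau)]$, which is the first term. ∎

## 4 Combining Prizes to Incentivize the Target Group

We first treat arbitrary distributions. We then specialize to identical distributions and to uniform ones.

### 4.1 Arbitrary Distributions

**Theorem 3.** *In every instance,*
$$\mathrm{MIX}\le2\sqrt{\mathrm{GRP}\cdot\mathrm{TOT}},\qquad\mathrm{ORD}\le6e\sqrt{\mathrm{GRP}\cdot\mathrm{TOT}}.$$
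*For $n=2$ and every $\mu$, the constant $2$ cannot be lowered, and $\mathrm{MIX}/\mathrm{PURE}$ is unbounded as $F$ and $G$ vary.*

*Proof.* Consider $\ell\ge2$ independent trials with success probability $\sigma$. Let $a$ and $p$ be the probabilities of at least one and at least two successes. Splitting by the positions of the first two successes gives $a=\sum_ix_i$ and $p=\sum_{i<j}p_{ij}$, where
$$x_i=\sigma(1-\sigma)^{i-1},\qquad p_{ij}=\sigma^2(1-\sigma)^{j-2}\ge x_ix_j.$$
Thus $a^2\le2p+\sum_ix_i^2$. The last sum is at most $\sigma a$. It is also at most $2p$, because $x_1^2=p_{12}$ and $x_j^2\le p_{1j}$ for $j\ge2$. Therefore
$$a^2\le4p,\qquad a^2\le2p+\sigma a.\tag{6}$$

Let $\nu$ be the measure $\mathbb P[K(t)=\ell]\,dt$ on pairs $(t,\ell)$ with $\ell\ge2$, and take $\sigma=\sigma(t)$. Then $\nu$ has total mass $\mathrm{TOT}$, while $\int a\,d\nu=B$ and $\int p\,d\nu=\mathrm{GRP}$. By Cauchy–Schwarz,
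$$B^2\le\mathrm{TOT}\int a^2\,d\nu.\tag{7}$$
The first bound follows from (6), (7) and Theorem 1.

We have $s\ge1$ on $[0,\tau]$ and $s_T\le s\le1$ on $[\tau,1]$, and $s_T$ is decreasing. Hence (4) is at most $3\int_0^1\min(1,s_T)\min(1,s)\,dt$. Cauchy–Schwarz and (1) give the second bound. Example 1 proves the remaining claims. ∎

In the next two examples, we apply Lemmas 2 and 3 with $t=1-m^{-1/2}$ and $\varepsilon=m^{-1/4}$. The error term then vanishes as $m\to\infty$.

**Example 1.** Let $n=2$ and $q\in(0,1)$, and take
$$F(v)=qv^m+(1-q)\big(1-(1-v)^m\big),\qquad G(v)=v^{m^2}.$$
As $m\to\infty$, we have $\mathrm{GRP}\to(\mu q)^2$ and $\mathrm{TOT}\to(1-\mu+\mu q)^2$. Since $F(v)\ge v^m$, a sample from $F$ exceeds a sample from $G$ with probability at most $1/(m+1)$. Thus
$$\mathrm{GEN}=\mathbb E[V_2\mathbf 1\{\text{the abler agent is a target agent}\}]\le\mathrm{GRP}+\tfrac1{m+1}.$$
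Lemma 3 gives $\mathrm{MIX}\ge\mu q\,(2(1-\mu)+\mu q)-o(1)$. Letting $m\to\infty$ and then $q\to0$, we obtain $\mathrm{MIX}/\mathrm{PURE}\to\infty$ and $\mathrm{MIX}/\sqrt{\mathrm{GRP}\cdot\mathrm{TOT}}\to2$.

An unbounded gain requires the target group's share above some ability level to vanish. Indeed, if $\sigma(t)\ge\theta>0$ for all $t<1$, then $\mathrm{GEN}\ge\theta\,\mathrm{TOT}$, and Theorem 3 gives $\mathrm{MIX}\le2\,\mathrm{PURE}/\sqrt\theta$.

### 4.2 Identical Distributions

**Theorem 4.** *If $F=G$, then*
$$\mathrm{MIX}\le\big(\sqrt{2/\mu}+1\big)\mathrm{PURE},\qquad\mathrm{ORD}\le\big(\sqrt{2/\mu}+18\big)\mathrm{PURE}.$$
*Conversely, for every $\mu$ there are an instance with $F=G$ and an additive contest with two prizes such that $R>(\sqrt{2/\mu}-2)\,\mathrm{PURE}$ in every symmetric equilibrium.*

*Proof.* Here $\sigma\equiv\mu$ and $\mathrm{TOT}=\mathrm{GEN}/\mu$. By (7) and the second inequality in (6),
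$$B^2\le\frac2\mu\,\mathrm{GEN}\cdot\mathrm{GRP}+\mathrm{GEN}\cdot B.$$
Hence
$$B\le\mathrm{GEN}+\sqrt{\tfrac2\mu\,\mathrm{GEN}\cdot\mathrm{GRP}}\le\big(\sqrt{2/\mu}+1\big)\mathrm{PURE}.$$
Theorem 1 gives the first bound.

Next, $s_T=\mu s$ and $\mathbb P[K_T(t)=K(t)=1]\le\mu$. So (4) and (1) give
$$\mathrm{ORD}\le B+3\mu\tau+\mu\int_\tau^1s^2\,dt\le B+3\mu\int_0^1\min(1,s)^2\,dt\le B+6e\,\mathrm{GEN}.$$
The second bound follows because $6e<17$. The converse is trivial for $\mu>1/2$, and Example 2 proves it for $\mu\le1/2$. ∎

**Example 2.** Let $F(v)=G(v)=v^m$ and $n=\lfloor\sqrt{2/\mu}\rfloor\ge2$. Then $\mathrm{GEN}\le\mu$ and $\mathrm{GRP}\le\binom n2\mu^2<\mu$. As $m\to\infty$, the contest of Lemma 3 has $R\ge1-(1-\mu)^n-o(1)$. So the lower limit of $R/\mathrm{PURE}$ is at least
$$\frac{1-(1-\mu)^n}{\mu}\ge n-\binom n2\mu>\sqrt{2/\mu}-2.$$
For instance, with $\mu=0.02$, ten agents and large $m$, two prizes yield more than nine times the output of either pure design.

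### 4.3 Uniform Distributions

In this subsection $F(v)=G(v)=v$. Put
$$\lambda=n\mu,\qquad c=(n-1)\mu,\qquad Q=\lambda c/6,\qquad\rho(u)=u(1-u).$$
The Bonferroni inequalities give $\binom n2q^2-2\binom n3q^3\le\mathbb P[\mathrm{Bin}(n,q)\ge2]\le\binom n2q^2$. Integrating with $q=\mu(1-t)$ yields
$$(1-c/2)\,Q\le\mathrm{GRP}\le Q.\tag{8}$$

By the payment identity of Myerson [1981], the expected equilibrium output of a target agent is at most the expectation of her prize times her virtual value $2v-1$. So every contest satisfies
$$R\le\mathrm{OPT}:=\mathbb E[\max(2T_1-1,0)],\tag{9}$$
even if its prizes depend on the numerical outputs.

**Theorem 5.** *For uniform distributions and all $n$ and $\mu$,*
$$\mathrm{MIX}\le\max(3Q,\ \mathrm{GEN}+Q)\qquad\text{and}\qquad\mathrm{MIX}\le3\,\mathrm{PURE}.$$
*If $\mu=n^{-3/2}$ and $n\to\infty$, then $\mathrm{MIX}/\mathrm{PURE}\to3$.*

*Proof.* Fix an additive contest and a symmetric equilibrium, and let $\gamma=\sum_jw_j$. With $p_j(h)=\binom{n-1}{j-1}h^{n-j}(1-h)^{j-1}$, define
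$$P(h)=\sum_jw_jp_j(h),\qquad S(u)=\sum_j\omega_jp_j(1-\mu+\mu u).$$
Differentiating shows that $0\le P'\le(n-1)\gamma$ and $0\le S'\le(1-\gamma)c$.

The pure contests $(w,0)$ and $(0,\omega)$ have target outputs $\lambda\int_0^1\rho P'$ and $\lambda\int_0^1\rho S'$ [Elkind et al., 2022, proofs of Theorems 4 and 5]. These expressions are linear in the prizes, so
$$\lambda\int_0^1\rho P'\le\gamma\,\mathrm{GEN},\qquad\lambda\int_0^1\rho S'\le(1-\gamma)\,\mathrm{GRP}.\tag{10}$$
If $w_1=w_n$, then $Y=w_1+S$, by Lemma 1(c) or because $\omega$ is constant. Then (2) gives $R=\lambda\int_0^1\rho S'\le\mathrm{GRP}\le Q$, and both bounds hold. So assume that $w_1>w_n$.

**Decomposing the output.** Let $\widehat F$ and $\widehat G$ be the output distributions of the two groups, which are continuous. Let $\widehat H=\mu\widehat F+(1-\mu)\widehat G$. Then $W=P\circ\widehat H$ and $\Omega=S\circ\widehat F$. By (2),
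$$R=\lambda\iint_{t<u}(Y(u)-Y(t))\,dt\,du=\lambda\int\rho(\widehat F(x))\,d(W+\Omega)(x).\tag{11}$$
By (10), the $d\Omega$ term is at most $(1-\gamma)\mathrm{GRP}$. Since $\rho\le1/4$, we get a first bound,
$$R\le(1-\gamma)\,\mathrm{GRP}+\gamma\lambda/4.\tag{12}$$

For a second bound, write $dW=P'(\widehat H)\,(\mu\,d\widehat F+(1-\mu)\,d\widehat G)$. The $d\widehat F$ part contributes at most $\lambda\mu(n-1)\gamma/6=\gamma Q$ to (11). The $d\widehat G$ part contributes
$$J=\lambda(1-\mu)\int_0^1\rho(k(v))\,P'(h(v))\,dv,$$
where $k(v)=\widehat F(\beta(v))$ and $h(v)=\mu k(v)+(1-\mu)v$. Both functions are non-decreasing, and Lemma 1(a) gives $k(v)\le h(v)\le v$. Hence
$$\rho(k)-\rho(h)=(h-k)(h+k-1)\le(v-k)\,k.\tag{13}$$

**An incentive constraint.** We claim that, at every $v\in(0,1)$ where $k$ is differentiable,
$$(v-k)\,P'(h)\,h'\le k\,S'(k)\,k'.\tag{14}$$
This is clear if $k(v)=v$. Otherwise take $v'>v$ close enough to $v$ that $k(v')<v$, and take $u\in(k(v'),v)$. Since $\widehat F(\alpha(u))=u$, we have $\alpha(u)>\beta(v')>\beta(v)$. With increments taken from $\beta(v)$ to $\alpha(u)$, the two incentive constraints give
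$$v\,\Delta W\le\alpha(u)-\beta(v)\le u(\Delta W+\Delta\Omega).$$
It follows that
$$(v-u)\big(P(h(v'))-P(h(v))\big)\le(v-u)\,\Delta W\le u\big(S(u)-S(k(v))\big).$$
Let $u\downarrow k(v')$, divide by $v'-v$, and let $v'\downarrow v$. This proves (14).

For non-decreasing $g:[0,1]\to[0,1]$ and continuous $\phi\ge0$, we have $\int_0^1\phi(g)g'\le\int_0^1\phi$. Also $h'\ge1-\mu$ almost everywhere. So (13), (14) and (10) give
$$J\le\lambda\int_0^1\rho(h)P'(h)h'\,dv+\lambda\int_0^1k^2S'(k)k'\,dv\le\gamma\,\mathrm{GEN}+2(1-\gamma)Q.$$
Adding the three contributions to (11), we get
$$R\le(1-\gamma)(\mathrm{GRP}+2Q)+\gamma(\mathrm{GEN}+Q).\tag{15}$$
Together with (8), this proves the first claim of the theorem.

**The factor $3$.** We distinguish three cases.

*Case 1: $c\le1$ and $\gamma\ge c$.* By (15) and (8),
$$R\le\mathrm{PURE}+(2-c)Q\le3\,\mathrm{PURE}.$$

*Case 2: $c\le1$ and $\gamma<c$.* The right-hand side of (12) is affine in $\gamma$. It equals $\mathrm{GRP}$ at $\gamma=0$ and $(1-c)\mathrm{GRP}+\frac32Q$ at $\gamma=c$. By (8),
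$$(2+c)\,\mathrm{GRP}\ge(2-c^2/2)\,Q\ge\tfrac32Q.$$
So both values are at most $3\,\mathrm{GRP}$.

*Case 3: $c>1$.* Condition on the number $L$ of target agents. For $L=0,1,2$, the conditional values of $\mathrm{OPT}$ are $0,\frac14,\frac5{12}$, and those of $3\,\mathrm{GRP}$ are $0,0,1$. For $L\ge3$, the former is at most $1$ and the latter is $3\frac{L-1}{L+1}>1$. Since $\mathbb P[L=2]\ge\frac c2\,\mathbb P[L=1]$,
$$3\,\mathrm{GRP}-\mathrm{OPT}\ge\tfrac7{12}\mathbb P[L=2]-\tfrac14\mathbb P[L=1]>0.$$
Now apply (9).

**Tightness.** Fix $\varepsilon\in(0,1)$ and take $w_1=\varepsilon$ and $\omega_1=1-\varepsilon$. Lemma 2 provides a symmetric equilibrium. Let $\Sigma$ be the closure of the range of $\beta$. If $\alpha(u)<x'\in\Sigma$, then the incentive constraints and the continuity of $W$ give
$$u(\Delta W+\Delta\Omega)\le x'-\alpha(u)\le\Delta W,\tag{16}$$
with increments taken from $\alpha(u)$ to $x'$.

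Suppose that $\alpha(u)<\beta(1)$ and $\alpha(u)\notin\Sigma$. Let $x'$ be the least point of $\Sigma$ above $\alpha(u)$. Between these two outputs, $\widehat H$ and the larger function $1-\mu+\mu\widehat F$ increase by the same amount. By convexity of $y\mapsto y^{n-1}$, we get $\Delta\Omega\ge\frac{1-\varepsilon}\varepsilon\Delta W$. Since $\Delta W>0$, (16) forces $u\le\varepsilon$.

So whenever $\varepsilon\le u<u'$ and $\alpha(u')<\beta(1)$, we may take $x'=\alpha(u')$ in (16). This gives
$$\alpha(u')-\alpha(u)\ge\frac u{1-u}\big(S(u')-S(u)\big).$$
Summing over finer and finer partitions, we obtain, for $\varepsilon<u<1$,
$$\alpha(u)\ge\min\Big(\beta(1),\ \int_\varepsilon^u\frac t{1-t}\,S'(t)\,dt\Big).$$
By (3), $\beta(1)=W(\beta(1))-U_N(1)\ge\varepsilon\big((1-\mu)^{n-1}-1/n\big)$.

Let $\mu=n^{-3/2}$ and $n\to\infty$. Then $c\to0$, $\beta(1)/c\to\infty$, and $S'/c\to1-\varepsilon$ uniformly. Since $R/Q=6\,\mathbb E[\alpha]/c$, Fatou's lemma gives
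$$\liminf\frac RQ\ge6(1-\varepsilon)\int_\varepsilon^1\!\int_\varepsilon^u\frac t{1-t}\,dt\,du=3(1-\varepsilon)(1-\varepsilon^2).$$
Finally, $\mathrm{GEN}\le\mu=o(Q)$, so $\mathrm{PURE}\le Q$ for large $n$. Let $\varepsilon\to0$. ∎

One might conclude that the pure designs are nearly optimal for uniform abilities. They are not, because the whole additive class can be far from optimal. Define the *discount contest* to pay only the top-ranked agent, who receives $1$ if she is a target agent and $\frac12$ otherwise.

**Theorem 6.** *For uniform distributions and all $n$ and $\mu$, the discount contest has a symmetric equilibrium with*
$$R\ge\Big(1-\frac2{n(n+1)}\Big)\mathrm{OPT}.$$
*If $n=\lfloor\sqrt{3/\mu}\rfloor$ and $\mu\to0$, this equilibrium has $R\ge(1-o(1))\,\mathrm{MIX}/\sqrt{12\mu}$.*

*Proof.* Let an agent's *value* be $z=v$ in the target group and $z=v/2$ outside it. Her utility is $z$ times her probability of winning, minus her output. The values are i.i.d., so the contest is a symmetric all-pay auction.

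Let $Z$ be the highest of $n-1$ values. The strategy $b(z)=\mathbb E[Z\mathbf 1\{Z<z\}]$ is continuous and strictly increasing. Imitating value $z'$ yields $\mathbb E[(z-Z)\mathbf 1\{Z<z'\}]$, which is largest at $z'=z$. Outputs above $b(1)$ only add cost. So $b$ is an equilibrium, and $R=\lambda\,\mathbb E[\rho(Z)]$.

Non-target values are at most $\frac12$, and $\int_y^1(2v-1)\,dv=\rho(y)$. Hence
$$\mathrm{OPT}=\lambda\,\mathbb E\big[\rho(\max(Z,\tfrac12))\big].$$
The integrands for $R$ and $\mathrm{OPT}$ agree when $Z>\frac12$. Given $Z\le\frac12$, the $n-1$ values are i.i.d. uniform on $[0,\frac12]$. Since $\rho(Z)=\frac14-(\frac12-Z)^2$,
$$\mathbb E\big[\rho(Z)\mid Z\le\tfrac12\big]=\Big(1-\frac2{n(n+1)}\Big)\rho(\tfrac12).$$
This proves the first claim.

For the second claim, we have $Q\le\mu/2$ and $\mathrm{GEN}\le\mu$, so Theorem 5 gives $\mathrm{MIX}\le3\mu/2$. On the other hand, $\mathrm{OPT}\ge\frac14\lambda(1-\mu)^{n-1}=(1-o(1))\sqrt{3\mu}/4$. ∎

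Since $\mathrm{MIX}\ge\mathrm{PURE}$, Theorem 4 shows that the order $1/\sqrt\mu$ is the largest possible for $\mathrm{ORD}/\mathrm{MIX}$ whenever $F=G$.

## 5 Conclusion

When the two groups are equally able, the pure designs of Elkind et al. can be improved by a factor of $\sqrt{2/\mu}\pm O(1)$ in the worst case, and no ordinal contest improves them further. The source of the gain depends on the distribution. With concentrated abilities, a tiny group-specific prize next to a large general one is enough. With uniform abilities, additive contests gain at most a factor of $3$ in symmetric equilibria, while a discounted prize can gain a factor of order $1/\sqrt\mu$.

We have not identified the optimal additive contest for each individual instance. The best constant in the bound of Theorem 3 for ordinal contests also remains open; it lies between $2$ and $6e$.

### Ethical Considerations

Our objective is the output of the target group, which is different from its welfare. In Example 2, a target agent wins almost whenever one is present, but competition drives her utility close to zero. The discount contest pays different amounts for the same achievement, which may be unacceptable in practice. Our bounds measure only the output at stake in these choices.

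## A Proof of Lemma 2

Restrict outputs to the grid $\{0,1/r,\dots,2\}$. The expected prize at each grid point depends continuously on the output distributions of the two groups. Different outputs give utilities that are distinct affine functions of ability, so all but finitely many abilities have a unique best response. The pair of best-response distributions is therefore a continuous function of the given pair. Brouwer's theorem yields a symmetric equilibrium $(\alpha_r,\beta_r)$ of the grid game.

These strategies are at most $1$, and they are non-decreasing by the proof of Lemma 1(a). By Helly's selection theorem, a subsequence converges pointwise to some pair $(\alpha,\beta)$.

Suppose that $\alpha(u)=\alpha(u')$ for some $0<u<u'$. In the grid game, a target agent of ability $u$ can move to $\alpha_r(u')+1/r$ at a cost that tends to $0$. Consider the event that all her opponents are target agents with abilities in $(u,u')$. Its probability is positive and independent of $r$. On this event, the move raises her expected general prize from at most $\frac1n\sum_jw_j$ to the strictly larger $w_1$. The move never lowers her prize, so it is profitable for large $r$, a contradiction. The same argument applies to $\beta$.

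Thus $\alpha$ and $\beta$ are strictly increasing, and the limiting outputs have no atoms. If grid points $x_r$ converge to $x$, then almost surely no opponent's limiting output equals $x$. So the expected prizes at $x_r$ converge to $W(x)$ and $\Omega(x)$. The best-response inequalities therefore pass to the limit for all deviations in $[0,2]$. Larger outputs give negative utility, so $(\alpha,\beta)$ is a symmetric equilibrium. ∎
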